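# A Short Proof of Implicit Convexity for Squared Least Squares Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sremac, Wang, Wolkowicz and Pettersson proved that the squared least squares model for single source localization with fixed sensors is implicitly convex. Its semidefinite relaxation is tight, the primal and dual values are attained, and the extreme optimal matrices are exactly the lifts of the global minimizers. We give a short, self-contained proof of this theorem. It rests on one identity, adapted from a construction of Vandenberghe, Boyd and Comanor, that averages the endpoints of a chord of a paraboloid. No duality theorem, Lagrange multiplier rule or rank bound is used, and the sensors may be in any position. The proof gives the dual solution in terms of a minimizer. It also recovers a minimizer from any exact optimal matrix by solving at most one scalar quadratic equation.

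**Keywords:** single source localization, semidefinite programming, generalized trust region subproblem, hidden convexity, purification.

**AMS subject classifications:** 90C22, 90C20, 90C26

## 1 Introduction

This paper concerns the *single source localization problem*, in which a point is to be estimated from noisy measurements of its distances to sensors at known positions. Fitting the squares of these distances gives the *squared least squares* (**SLS**) problem, whose objective is a quartic that is in general not convex. Beck, Stoica and Li [1] rewrote **SLS** as a *generalized trust region subproblem* (**GTRS**). An eigenvalue method, with a discussion of degenerate sensor layouts, appears in [3].

Sremac, Wang, Wolkowicz and Pettersson [7] studied the *semidefinite relaxation* (**SDR**) of this **GTRS**. Their main theorem [7, Theorem 2.4] has two parts:

- The problem, its relaxation and its dual share one finite optimal value, and each attains it.
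- The extreme points of the optimal set of **SDR** correspond exactly to the minimizers of **SLS**.

Their proof combines an eigenvalue shift, two applications of convex duality and Pataki's rank bound [6].

The theorem can also be assembled from general results on one quadratic constraint. The dual solution is supplied by Moré's optimality conditions [4] or by the S-lemma with equality [11]; see [10, Section 2.1] for a short direct argument. The rank one solutions are then supplied by the decomposition of Sturm and Zhang [8]; see also the random sign argument in [2].

We show that one computation with chords is enough for both parts. It writes each feasible matrix of **SDR** as an average of lifted source positions, plus a term that can only raise the cost. The optimal value and the whole optimal set can be read off from this formula. The dual solution then follows by varying one coordinate.

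The computation has known sources. Averaging the endpoints of chords through the mean is the device used by Vandenberghe, Boyd and Comanor [9] to match two moments under a quadratic inequality. The identity for a single chord is the rotation step of [8], and the statement of Lemma 2.1 below also follows from that paper. Our contribution is the reduction of the entire theorem, dual attainment included, to this computation, which we carry out in full.

### 1.1 Outline

Section 1.2 lists the two matrix facts that we need. Section 2.1 sets up the problem, and Section 2.2 contains the proof. Section 2.2.1 treats purification, including the termination result [7, Theorem 2.7]. Section 3 compares the argument with earlier ones. The models with movable sensors in [7, Section 3] are not considered here.

### 1.2 Preliminaries

For real symmetric matrices, $\langle X,Y\rangle:=\operatorname{trace}(XY)$, and $X\succeq0$ means that $X$ is positive semidefinite. Tuples such as $(x,\alpha)$ denote column vectors, and $e_j$ is the $j$th unit vector of $\mathbb R^{r+2}$. We use the following facts about a matrix $X\succeq0$.

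**(F1)** $X$ is a finite sum of matrices $ww^T$. If $X_{jj}=0$, then $w_j=0$ in every term.

**(F2)** If $X_{jj}>0$ and $w:=Xe_j/\sqrt{X_{jj}}$, then $X-ww^T\succeq0$.

Fact (F2) is the Cauchy–Schwarz inequality $(a^TXe_j)^2\le (a^TXa)X_{jj}$.

## 2 SDP Formulation

Throughout, $n,r\ge1$, and the sensors $p^1,\dots,p^n\in\mathbb R^r$ and measurements $d_1,\dots,d_n\in\mathbb R$ are arbitrary. The problem is

$$
(\mathbf{SLS})\qquad p^*:=\min_{x\in\mathbb R^r}f(x),\qquad f(x):=\sum_{i=1}^n\left(\|x-p^i\|^2-d_i^2\right)^2 .
$$

Since $f$ is continuous and tends to infinity with $\|x\|$, its set of minimizers is nonempty and compact.

### 2.1 GTRS

Let $A\in\mathbb R^{n\times(r+1)}$ have rows $[\,-2(p^i)^T\ \ 1\,]$, and let $b_i:=d_i^2-\|p^i\|^2$. For $y=(x,\alpha)\in\mathbb R^r\times\mathbb R$, put

$$
q(y):=\|Ay-b\|^2,\qquad g(y):=\|x\|^2-\alpha,\qquad \Gamma:=\{y:g(y)=0\}.
$$

On the paraboloid $\Gamma$ we have $q(y)=f(x)$. Hence **SLS** is the same as

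$$
(\mathbf{GTRS})\qquad p^*=\min\{q(y):y\in\Gamma\},
$$

and the set $\mathcal M$ of minimizers of **GTRS** is nonempty and compact.

In [7] the sensors are assumed to be centered and not to lie in a hyperplane, and Theorem 2.2 there records that $\operatorname{rank}A=r+1$ in this case. This holds because a nonzero null vector $(v,\omega)$ of $A$ would have $v\neq0$ and would place every sensor in the hyperplane $2v^Tp=\omega$. We need neither the assumption nor the rank.

### 2.2 The Relaxation and Its Duals

Define symmetric matrices of order $r+2$ by

$$
\bar A:=\begin{bmatrix}A^TA&-A^Tb\\-b^TA&b^Tb\end{bmatrix},\qquad
\bar B:=\begin{bmatrix}I_r&0&0\\0&0&-\frac12\\0&-\frac12&0\end{bmatrix},\qquad
\rho(y):=\begin{pmatrix}y\\1\end{pmatrix}\begin{pmatrix}y\\1\end{pmatrix}^T,
$$

and let $\bar E:=e_{r+2}e_{r+2}^T$ and $N:=e_{r+1}e_{r+1}^T$. Then

$$
\langle\bar A,\rho(y)\rangle=q(y),\qquad \langle\bar B,\rho(y)\rangle=g(y),\qquad \langle\bar A,N\rangle=n,\qquad\langle\bar B,N\rangle=0. \tag{2.1}
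$$

The relaxation is

$$
(\mathbf{SDR})\qquad \inf\{\langle\bar A,X\rangle:\ \langle\bar B,X\rangle=0,\ \langle\bar E,X\rangle=1,\ X\succeq0\}.
$$

Its feasible set is denoted by $\mathcal F$ and its optimal set by $\Omega$. By (2.1), $\rho(\Gamma)\subseteq\mathcal F$. The Lagrangian dual of **GTRS** and its semidefinite form are

$$
\sup_\lambda\ \inf_y\ \big(q(y)-\lambda g(y)\big)
\qquad\text{and}\qquad
\sup_{\lambda,s}\ \{s:\ \bar A-\lambda\bar B-s\bar E\succeq0\}. \tag{2.2}
$$

**Lemma 2.1.** *Every $X\in\mathcal F$ is a finite sum*

$$
X=\sum_k\theta_k\,\rho(y^k)+\tau N,\qquad y^k\in\Gamma,\quad\theta_k>0,\quad\sum_k\theta_k=1,\quad\tau\ge0. \tag{2.3}
$$

*Proof.* Let $z=(y,1)$ be the last column of $X$. By (F2) and (F1), $X-zz^T$ is a sum of matrices $ww^T$ with $w=(v,\omega,0)$ and $v\in\mathbb R^r$. Collecting the terms with $v=0$ gives

$$
X=zz^T+\sum_{j=1}^m w^j(w^j)^T+\tau N,\qquad v^j\ne0,\quad\tau\ge0. \tag{2.4}
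$$

Since $w^T\bar Bw=\|v\|^2$, the constraint $\langle\bar B,X\rangle=0$ says that

$$
-g(y)=\sum_{j=1}^m\|v^j\|^2=:\delta .
$$

If $m=0$, then $y\in\Gamma$ and we are done. Otherwise put $\mu_j:=\|v^j\|^2/\delta$ and $u^j:=w^j/\sqrt{\mu_j}$. The weights $\mu_j$ are positive and sum to $1$, and

$$
X=\sum_{j=1}^m\mu_j\left(zz^T+u^j(u^j)^T\right)+\tau N. \tag{2.5}
$$

Fix $j$ and write $u=u^j=(h,0)$. As $u^T\bar Bu=\delta$, we have

$$
g(y+th)=(z+tu)^T\bar B(z+tu)=\delta t^2+2(z^T\bar Bu)\,t-\delta .
$$

This quadratic has two real roots with product $-1$, say $t$ and $-1/t$. Thus $y+th$ and $y-h/t$ lie on $\Gamma$. Moreover,

$$
zz^T+uu^T=\frac{1}{1+t^2}\,\rho(y+th)+\frac{t^2}{1+t^2}\,\rho(y-h/t), \tag{2.6}
$$

because the cross terms on the right cancel. Substituting (2.6) into (2.5) gives (2.3). □

**Theorem 2.2** (cf. [7, Theorems 2.2 and 2.4]). *For any $n\ge1$ sensors and any measurements:*

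1. *The problems **GTRS**, **SDR** and both duals in (2.2) have the finite optimal value $p^*$, and each attains it. For any minimizer $x^*$ of **SLS**, an optimal multiplier is*
$$
\lambda^*:=2\sum_{i=1}^n\left(d_i^2-\|x^*-p^i\|^2\right).
$$
2. *$\Omega=\operatorname{conv}\rho(\mathcal M)$, and the extreme points of $\Omega$ are exactly the matrices $\rho(y^*)$ with $y^*\in\mathcal M$.*

*Proof.* For $X\in\mathcal F$, (2.1) and (2.3) give

$$
\langle\bar A-p^*\bar E,X\rangle=\sum_k\theta_k\left(q(y^k)-p^*\right)+n\tau\ \ge\ 0, \tag{2.7}
$$

with equality exactly when $\tau=0$ and every $y^k$ lies in $\mathcal M$. On the other hand, every matrix in the nonempty set $\operatorname{conv}\rho(\mathcal M)$ is feasible with objective value $p^*$. Hence **SDR** has value $p^*$, attains it, and $\Omega=\operatorname{conv}\rho(\mathcal M)$.

An extreme point of the convex hull of a set belongs to that set, so the extreme points of $\Omega$ lie in $\rho(\mathcal M)$. Conversely, let $y^*\in\mathcal M$, and suppose that $\rho(y^*)$ is the midpoint of two matrices in $\Omega$. Expanding both gives $\rho(y^*)=\sum_k\theta_k\rho(y^k)$ with positive weights. Since $\|y-y^*\|^2$ is a linear function of $\rho(y)$, we get $\sum_k\theta_k\|y^k-y^*\|^2=0$. So every $y^k$ equals $y^*$, and both matrices equal $\rho(y^*)$. This proves Item 2.

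It remains to treat the duals. Let $y_\eta:=(x^*,\|x^*\|^2+\eta)$. Passing from $y_0$ to $y_\eta$ adds $\eta$ to every entry of $Ay-b$, so

$$
g(y_\eta)=-\eta,\qquad q(y_\eta)=p^*-\lambda^*\eta+n\eta^2 .
$$

Take any $a\in\mathbb R^{r+2}$ and $\varepsilon>0$, and put $\beta:=a^T\bar Ba$. The matrix $Y:=\rho(y_{\varepsilon\beta})+\varepsilon aa^T\succeq0$ satisfies $\langle\bar B,Y\rangle=0$ and $\langle\bar E,Y\rangle\ge1$. It is therefore a positive multiple of a matrix in $\mathcal F$, and (2.7) yields

$$
0\le\langle\bar A-p^*\bar E,Y\rangle=\varepsilon\,a^T\left(\bar A-\lambda^*\bar B-p^*\bar E\right)a+n\varepsilon^2\beta^2 .
$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $\bar A-\lambda^*\bar B-p^*\bar E\succeq0$. In particular, $q(y)-\lambda^*g(y)\ge p^*$ for all $y$. Thus both duals reach the value $p^*$ at $\lambda^*$. Neither can exceed it, since $q(y_0)-\lambda g(y_0)=p^*$ and $\langle\bar A-\lambda\bar B-s\bar E,\rho(y_0)\rangle=p^*-s$ for all $\lambda$ and $s$. □

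Since $\rho$ is injective, Item 2 contains [7, Corollary 2.5].

**Corollary 2.3.** *The problem **GTRS** has a unique minimizer if and only if **SDR** does. In that case $\rho$ maps the first minimizer to the second.*

#### 2.2.1 Purification

To *purify* an optimal matrix is to extract from it an optimal matrix of rank one. By (2.7), any one of the chords in Lemma 2.1 will do. The resulting step is analogous to the move to the boundary in the hard case of the trust region subproblem [5].

---

**Algorithm 2.1** Purification along one chord

**INPUT:** $X\in\Omega$, with last column $z=(y,1)$.

1. If $g(y)=0$, set $y^*:=y$ and stop.
2. Choose $j\le r$ with $X_{jj}>y_j^2$, and define $h$ by $(h,0):=Xe_j-y_jz$.
3. Find either root $t$ of $g(y+th)=0$, and set $y^*:=y+th$.

**OUTPUT:** $y^*$.

---

**Theorem 2.4.** *Let $X\in\Omega$. In exact arithmetic, Algorithm 2.1 returns a point of $\mathcal M$ using $O(r)$ operations, of which at most one is a square root.*

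*Proof.* By the equality case of (2.7), it suffices to show that the output is one of the points $y^k$ in some decomposition (2.3). If $g(y)=0$, then $m=0$ in (2.4), and $y$ is such a point.

Otherwise let $S:=X-zz^T$. By (2.4), $\sum_{j\le r}S_{jj}=\delta>0$, so the index $j$ exists. By (F2), we may take $w^1=Se_j/\sqrt{S_{jj}}$ in (2.4); its $j$th entry is nonzero, so $v^1\neq0$. This vector is a multiple of $(h,0)$. Hence the line $y+\mathbb Rh$ meets $\Gamma$ in exactly the two points given by (2.6) for $w^1$. The operation count follows because only two columns and the diagonal of $X$ are read. □

We also recover the termination theorem for the iterative method [7, Algorithm 2.1]. One step of that method starts from $X\in\Omega$ of rank at least $2$ and a matrix $U$ whose columns form an orthonormal basis of the range of $X$. With

$$
\mathcal A(R):=\left(\langle\bar B,URU^T\rangle,\ \langle\bar A,URU^T\rangle,\ \langle\bar E,URU^T\rangle\right),
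$$

it chooses a symmetric $C\ne0$ such that $\mathcal A(C)=0$, finds a solution $R$ of

$$
\min\{\langle C,R\rangle:\ \mathcal A(R)=(0,p^*,1),\ R\succeq0\}, \tag{2.8}
$$

and replaces $X$ by $URU^T$.

**Corollary 2.5** ([7, Theorem 2.7]). *Started at $X\in\Omega$, this iteration is well defined and reaches a rank one matrix of $\Omega$ within $\operatorname{rank}(X)-1\le r+1$ steps.*

*Proof.* The isometry $R\mapsto URU^T$ identifies the feasible set of (2.8) with the matrices of $\Omega$ whose range lies in that of $X$. This set is closed, and it is bounded because $\Omega=\operatorname{conv}\rho(\mathcal M)$. It contains $X$ and the rank one matrix $\rho(y^1)\ne X$ from (2.3). So a matrix $C$ exists and (2.8) has a solution $R$. If $R$ were positive definite, then $R-\varepsilon C$ would be feasible and strictly better for small $\varepsilon>0$. Hence each step stays in $\Omega$ and lowers the rank. The rank is never zero, since $\langle\bar E,X\rangle=1$ on $\Omega$. □

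## 3 Comparison of Proofs

Table 3.1 lists what each route needs beyond elementary matrix algebra and the existence of a minimizer of $f$. The middle two rows are the shortest proofs that we know how to assemble from the general literature.

| Route | Values and attainment | Extreme points |
|---|---|---|
| Original [7] | Eigenvalue shift, reduction to an inequality constraint, Slater's theorem, conic duality | Compactness of $\Omega$, faces of $\mathcal F$, the rank bound [6] |
| Conic duality | Primal and dual Slater points, conic duality, and the result in the next column | The rank bound [6], or a rank one decomposition [2, 8] |
| Direct certificate | The multiplier rule, then a density argument for chords through a minimizer [10] | A separate rank argument [2, 6, 8] |
| This paper | Identity (2.6), then variation of one coordinate | The equality case of (2.7) |

Table 3.1: Ingredients of four proofs of Theorem 2.2.

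The first two routes rest on a separation theorem. The third is the closest competitor, and it is just as elementary for Item 1. However, its certificate does not show that extreme optimal matrices have rank one, so it needs a second, independent argument for Item 2.

Two features of **SLS** account for our savings. First, the quadratic part of $g$ is positive semidefinite. Every direction $w^j$ in (2.4) therefore cuts $\Gamma$ on both sides of $y$, and all the chords can be chosen at once, whereas the rotations of [8] are chosen recursively. Second, $g$ is linear in $\alpha$. Any violation of the constraint $\langle\bar B,X\rangle=0$ can be repaired exactly by moving $\alpha$, and the first order cost of that repair is the multiplier.

## 4 Conclusion

For fixed sensors in any position, the chord identity (2.6) shows that the optimal set of **SDR** is the convex hull of the lifted minimizers of **SLS**. Tightness, dual attainment and the description of the extreme points each follow in a few lines. Given an exact optimal matrix, a single chord also replaces the sequence of semidefinite programs used for purification in [7].
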